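# The Worst-Case Price of Linear Aggregation in Locally Private Graph Denoising Is Θ(log n) for Absolute Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private graph neural networks remove privacy noise by aggregating the nodes' reports linearly. We ask how much could be gained by redesigning this step. We model homophily by a bound on the total variation of the nodes' mean features, and measure the worst-case absolute error in recovering these means. On every $n$-node graph and for every privacy budget, the multi-bit mechanism followed by weights from a flow program is within a factor $O(\log n)$ of the best locally private protocol, even a fully interactive one. This factor is tight. For fixed dimension and budget, on the hypercube with a suitable variation bound, every linear aggregator loses $\Omega(\log n)$, even with weights of both signs. Multi-hop propagation can lose $\Omega(n^{1/4})$, even if each node chooses its own nonnegative mixture of hop counts. For private labels, we prove a logarithmic guarantee for weighted votes, with an additive term and a constant-factor larger budget. Its logarithm is necessary for nonnegative votes on binary labels at high privacy.

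## 1 Introduction

A graph neural network (GNN) can be trained on sensitive node data if every node perturbs its data before sending it to the server. Sajadmanesh and Gatica-Perez [1] introduced this approach under local differential privacy (LDP). They collect features with an unbiased *multi-bit mechanism* and denoise them with *KProp*, which applies a linear aggregator $K$ times. Their *Drop* algorithm estimates labels by applying KProp to randomized labels and taking the most frequent class.

**Problem and motivation.** The design in [1] rests on the premise that canceling noise calls for a linear aggregator over a large neighborhood. Its error bound accounts for the noise, but not for the over-smoothing that a large neighborhood causes. The authors leave open whether there are better neighborhood expansions than KProp, and whether private labels can be treated more rigorously. We determine how much linearity can cost once both sources of error are counted, and show that KProp can cost far more.

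**Challenges.** An upper bound must compete with all protocols on an arbitrary graph, where different nodes need neighborhoods of different sizes and shapes. A lower bound must handle signed weights. These can cancel the bias caused by distant nodes, so it is not enough to show that the aggregator reaches far.

**Contributions.** We work with worst-case absolute error under a total variation bound.

- We construct a nonnegative linear aggregator, *FlowProp*. With the multi-bit mechanism, it is within $O(\log n)$ of every $\epsilon$-LDP protocol on every graph (Theorem 3.3).
- For fixed dimension and budget, every linear aggregator loses $\Omega(\log n)$ on a hypercube instance (Theorem 4.1). This holds even if the aggregator sees the raw features.
- In the same regime, every node-wise nonnegative mixture of KProp layers loses $\Omega(n^{1/4})$ on an explicit sparse graph (Theorem 4.4).
- For $c$ classes, a FlowProp vote with budget $32\epsilon$ has error $O(\log 2k)\cdot(R+k)$. Here $R$ is the optimal error at budget $\epsilon$, and $k=O(1+\log(cn)/\min\{\epsilon,\epsilon^2\})$. For $c=2$ and $\epsilon\to0$, no nonnegative vote improves the order of this factor (Theorems 3.4 and 4.3).

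These results concern the denoising step. They do not bound the accuracy of the network trained afterwards.

**Paper organization.** Section 2 defines the problem. Section 3 presents FlowProp, and Section 4 gives the hard instances. Section 5 discusses related work and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Problem definition.** The server knows a graph $G=(V,E)$. A set $U\subseteq V$ of $n$ nodes holds private data. For $P\subseteq V$, let $\mu(P)=|P\cap U|$, and let $\partial P$ be the number of edges leaving $P$.

In the *feature problem*, $U=V$, and the nodes hold independent random vectors $x_v\in[-1,1]^d$ with unknown means $\theta_v$. Deterministic features are a special case. The variation of the input and the error of an estimate $\hat\theta$ are
$$\mathrm{tv}(\theta)=\frac1d\sum_{uv\in E}\|\theta_u-\theta_v\|_1,\qquad \frac1d\,\mathbb E\sum_{v}\|\hat\theta_v-\theta_v\|_1 .$$

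In the *label problem*, every node has a label $y_v$ from $c\ge2$ classes, and only the nodes of $U$ know theirs. The variation $\mathrm{tv}(y)$ is the number of edges joining different classes. The error is the expected number of nodes of $U$ whose label is estimated wrongly.

Given $\Phi>0$, the *risk* of a method is its largest error over inputs of variation at most $\Phi$.

**Linear aggregation.** A *linear scheme* collects reports $x'_u$ with $\mathbb E[x'_u\mid x]=x_u$ and outputs $\hat\theta_v=\sum_uW_{vu}x'_u$. The real matrix $W$ may depend on the graph and all parameters, but not on the reports. We write $W_v$ for its row at $v$.

A *vote* collects randomized one-hot labels $z_u$ and assigns to $v$ the largest coordinate of $\sum_uW_{vu}z_u$, breaking ties uniformly. For $c=2$ we use randomized response. For $c>2$ we use unary encoding [2], which at budget $\epsilon$ flips each bit independently with probability $1/(1+e^{\epsilon/2})$.

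Let $A$ be the adjacency matrix, with or without self-loops at all nodes, and let $\Delta$ be its degree matrix. Let $\hat A$ be the mean aggregator $\Delta^{-1}A$ or the GCN aggregator $\Delta^{-1/2}A\Delta^{-1/2}$. KProp uses $W=\hat A^K$. We call $W$ a *hop mixture* if each row has the form $W_v=\sum_{t\ge0}a_{v,t}(\hat A^t)_v$ with $a_{v,t}\ge0$.

**Local differential privacy.** A protocol exchanges finitely many finite messages. Each message of a node depends on its data, its independent private randomness, and the earlier messages. A node may speak many times. The protocol is $\epsilon$-LDP if changing one node's data changes the probability of each transcript by a factor of at most $e^\epsilon$. Let $R_x(\epsilon,\Phi)$ and $R_y(\epsilon,\Phi)$ be the infimal risks of such protocols for features and for labels.

Throughout, $C$ denotes an absolute constant that may change between statements.

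## 3 Proposed Method

We compare FlowProp with an arbitrary protocol through a common obstacle: small node sets with small boundary. Changing the signal on such a set costs little variation, and the set sends too few reports for the change to be identified.

Let $g:\{1,2,\dots\}\to(0,1]$ be nonincreasing. It describes the uncertainty left after $s$ reports. Define
$$\Psi_g(\Phi)=\max\Big\{\sum_jr_j\,\mu(P_j):\ 0\le r_j\le g(\mu(P_j)),\ \ \sum_jr_j\,\partial P_j\le\Phi\Big\},\tag{1}$$
where the $P_j$ range over families of disjoint sets that meet $U$. The function $\Psi_g$ is nondecreasing. Scaling the $r_j$ shows that $\Psi_g(t\Phi)\le t\Psi_g(\Phi)$ for $t\ge1$. Taking the single set $V$ shows that $\Psi_g(\Phi)\ge ng(n)$.

### 3.1 Collection of node features

Put $\kappa=\min\{\epsilon^2,\epsilon,d\}$ and $g_x(s)=\min\{1,\sqrt{d/(\kappa s)}\}$. No way of collecting the features avoids the obstacle (1).

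**Proposition 3.1.** *For every graph and all $d,\epsilon,\Phi$, we have $R_x(\epsilon,\Phi)\ge\Psi_{g_x}(\Phi)/12$.*

For our upper bound, the multi-bit mechanism of [1] suffices. When it samples $m$ dimensions, its rectified report is unbiased. Each coordinate has magnitude at most $\frac dm\coth\frac{\epsilon}{2m}$ and second moment $\frac dm\coth^2\frac{\epsilon}{2m}$. We use the choice $m^\star=\max(1,\min(d,\lfloor\epsilon/2.18\rfloor))$ from [1].

### 3.2 Choice of the graph convolution

Noise is small when each row of $W$ is spread over many nodes. To control over-smoothing, we view $W_{vu}$ as an amount of flow to be sent from $v$ to $u$. These demands are *routable with congestion $\gamma$* if they can be sent simultaneously, split among paths, with total load at most $\gamma$ on each edge. One unit of variation then causes at most $\gamma$ units of bias. Algorithm 1 balances the two costs.

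> **Algorithm 1: FlowProp**
>
> **Input:** graph $G$; node set $U$; profile $g$; variation bound $\Phi$.
> **Output:** weights $W$.
>
> 1. For $u,v\in U$ and $1\le s\le n$, take variables $w_{vsu}\ge0$, and take a variable $\gamma\ge0$. Write $p_{vs}=\sum_uw_{vsu}$ and $\bar g_v=\sum_sg(s)p_{vs}$.
> 2. Minimize $\sum_v\bar g_v+\gamma\Phi$ subject to $\sum_sp_{vs}=1$, $w_{vsu}\le p_{vs}/s$, and the demands $\sum_sw_{vsu}$ being routable with congestion $\gamma$.
> 3. Let $s_v$ be the least $s$ with $g(s)\le2\bar g_v$.
> 4. Return $W_{vu}=\sum_{s\ge s_v}w_{vsu}\big/\sum_{s\ge s_v}p_{vs}$.

Step 2 is a linear program of polynomial size and uses no private data. Denote its value by $\mathrm{LP}_g(\Phi)$.

**Proposition 3.2.** *For every graph, profile $g$, bound $\Phi$ and integer $k\ge1$,*
$$\mathrm{LP}_g(\Phi)\le25(2+\ln k)\,\Psi_g(\Phi)+ng(k).$$

For features, we run Algorithm 1 with $g=g_x$ and set row $v$ to zero whenever $g(s_v)=1$.

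**Theorem 3.3.** *For every $n$-node graph and all $d,\epsilon,\Phi$, the $\epsilon$-LDP multi-bit mechanism followed by FlowProp has risk at most $C\ln(2n)\,R_x(\epsilon,\Phi)$.*

Thus other encoders, nonlinear decoders and interaction together can gain at most a logarithmic factor over this one-message scheme.

### 3.3 Denoising private labels

For labels, the uncertainty decays exponentially in the number of reports. Put
$$\kappa_y=\epsilon\tanh(\epsilon/2),\qquad g_y(s)=\min\{1,(c-1)e^{-2\kappa_ys}\},\qquad k=\Big\lceil\frac{\ln(cn)}{2\kappa_y}\Big\rceil.\tag{2}$$

**Theorem 3.4.** *For every graph, labeled set $U$, and all $c,\epsilon,\Phi$, compute $W$ by Algorithm 1 with $g=g_y$. The resulting vote, on reports collected with budget $32\epsilon$, has risk at most $C\ln(2k)\,(R_y(\epsilon,\Phi)+k)$.*

For fixed $c$ and $\epsilon$, the factor is $O(\log\log n)$.

## 4 Hard Instances

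We now show that the logarithms in Section 3 are necessary and that KProp has no comparable guarantee. The statements are asymptotic, and we have not optimized their large constants.

**Analyzing linear aggregation.** Let $Q_D$ be the hypercube on $\{0,1\}^D$, with $n=2^D$ nodes.

**Theorem 4.1.** *Let $G=Q_D$ with $D$ sufficiently large, and let $\Phi=n^{0.6}$.*

*(a) Every linear scheme, private or not, has risk at least $\Phi/C$.*

*(b) If $d\coth(\epsilon/2)\le n^{0.01}$, then $R_x(\epsilon,\Phi)\le C\Phi/D$. This is attained with one multi-bit message per node.*

The proof of (a) starts from the fact that small noise forces the weights away from nearby nodes. Signed weights could still cancel the resulting bias, but only if their absolute values were large. Subcube signals rule this out at every codimension up to $0.4D$. We follow the weights down through these scales until a subcube of constant codimension is blurred. The decoder in (b) is an exhaustive search, and we do not claim that it is efficient.

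Theorems 3.3 and 4.1 together give our main result.

**Corollary 4.2.** *Fix $d$ and $\epsilon$. Consider the ratio of the best risk of an $\epsilon$-LDP linear scheme to $R_x(\epsilon,\Phi)$. Its supremum over all graphs with at most $n$ nodes and all $\Phi>0$ is $\Theta(\log n)$. The same holds if the weights must be nonnegative.*

**Analyzing the label vote.** Taking the most frequent class is a nonlinear step, so votes need a separate argument.

**Theorem 4.3.** *Let $c=2$ and let $\epsilon$ be sufficiently small. Take $G=Q_D$ with $D=\lceil4\log_2(1/\epsilon)\rceil$, $U=V$ and $\Phi=30n$. With $k$ as in (2), we have $\ln k=\Theta(D)$ and $R_y(\epsilon,\Phi)+k=O(n/D)$. Every vote with nonnegative weights and budget $32\epsilon$ has risk at least $n/660$.*

**Analyzing KProp.** A *spider* consists of a hub with $L$ legs, each a path of $L$ further nodes. Let $S_L$ consist of four spiders whose hubs form a clique, so that $n=4(L^2+1)$.

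**Theorem 4.4.** *Let $G=S_L$ with $L\ge6$, and let $U=V$.*

*(a) For features with $\Phi=6$, every linear scheme whose weights are a hop mixture has risk $\Omega(n^{3/4})$. Averaging multi-bit reports within each spider has risk $O(\sqrt{dn/\kappa})$.*

*(b) For binary labels with $\Phi=3$ and $\epsilon=c_0/\sqrt L$, where $c_0>0$ is a suitable absolute constant, every vote whose weights are a hop mixture has risk at least $n/200$. The uniform vote within each spider has risk $O(\sqrt n)$.*

On this graph, by the time propagation has nearly all left its starting leg, it has also crossed into the other spiders. In (b), three edges between classes therefore spoil a constant fraction of Drop's label estimates for every choice of $K$.

## 5 Related Work

**Locally private GNNs.** Later systems refine the encoder or the reconstruction step of [1], for example [3, 4, 5]. Theorem 3.3 limits what any such change can gain over FlowProp in our model. We know of no published comparison of the best linear aggregator with all LDP protocols on an arbitrary graph.

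**Local differential privacy.** Duchi, Jordan and Wainwright [6] developed minimax lower bounds for LDP estimation. Duchi and Rogers [7] extended such bounds to all privacy levels and arbitrary interaction. The profile $g_x$ is the known mean estimation rate from these works. Proposition 3.1 applies Assouad's method to many disjoint sets at once, as Padilla et al. [8] did for non-private denoising on trees.

**Total variation denoising.** Most of this literature uses squared error, for which linear smoothers are polynomially suboptimal on paths [9] and grids [10]. Nonlinear estimators on more general graphs are analyzed in [8, 11, 12, 13]. For absolute error in one dimension, it is classical that linear methods can attain the minimax rate [14]. Corollary 4.2 determines how far this extends to arbitrary graphs.

**Flows and partitions.** Proposition 3.2 is a flow–cut theorem in the tradition of Leighton and Rao [15] and Räcke [16]. Its proof uses the random partition of Calinescu, Karloff and Rabani [17], summed over scales as in [18]. Lee [19] observed that this partition loses only $O(\log k)$ when the pieces have at most $k$ nodes. We combine these ideas with a separate neighborhood size for each node.

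**Approximation on the hypercube.** Theorem 4.1(b) combines low-degree approximation [20] with minimum-distance estimation [21]. Ivanisvili, Vershynin and Xie [22] prove related obstructions to low-degree approximation in the uniform norm. Theorem 4.1(a) concerns absolute error and places no degree restriction on the operator.

## 6 Conclusion

For absolute error under a total variation bound, with fixed dimension and budget, the worst-case price of linear aggregation is $\Theta(\log n)$. Nonnegative flow-based weights attain it, while mixtures of multi-hop layers can pay a polynomial price. Two questions remain open: whether an efficient nonlinear decoder is within a constant factor on every graph in this model, and whether signed votes can improve the factor in Theorem 3.4.

## A Deferred Theoretical Arguments

Grouping the messages of a protocol by sender gives the standard factorization
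$$\Pr[\text{transcript}=t\mid x]=q_0(t)\prod_{u\in U}q_u(t,x_u).\tag{3}$$
For a transcript of positive probability, $\epsilon$-LDP implies that the factors are positive and that $q_u(t,\cdot)$ varies by a factor of at most $e^\epsilon$.

### A.1 Proposition 3.1

*Proof.* Take an optimal family $(P_j,r_j)$ in (1), and draw independent uniform vectors $\sigma_j\in\{\pm1\}^d$. Put $\theta_v=r_j\sigma_j/6$ on $P_j$ and $\theta_v=0$ elsewhere. Give every $x_v$ independent $\pm1$ coordinates with these means. Then $\mathrm{tv}(\theta)\le\Phi$.

Fix all the signs and an index $j$. Write $a=r_j/6$ and $\sigma=\sigma_j$. Let $\mathbb P$ be the law of the transcript, and let $\mathbb P^i$ be its law when coordinate $i$ of $\sigma$ is flipped. By (3),
$$\frac{d\mathbb P^i}{d\mathbb P}=\prod_{u\in P_j}Z_{ui},$$
where $Z_{ui}$ is the likelihood ratio for making this change at $u$ alone. In particular, $\mathbb E Z_{ui}=1$ under $\mathbb P$.

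Let $\pi$ be the law of $x_u$, and let $\nu$ be its law given the transcript. Put $b_i=\mathbb E_\nu[\sigma_ix_{ui}]-a$. Then
$$Z_{ui}=\mathbb E_\nu\frac{1-a\sigma_ix_{ui}}{1+a\sigma_ix_{ui}}=1-\frac{2a}{1-a^2}\,b_i,\qquad Z_{ui}\ge\frac{1-a}{1+a}\ge\frac57 .$$

The values of $\ln(d\nu/d\pi)$ lie in an interval of length $\epsilon$ that contains $0$. Hence $\mathrm{KL}(\nu\|\pi)\le\epsilon$. Hoeffding's lemma applied to $\mathbb E_\nu[d\pi/d\nu]=1$ also gives $\mathrm{KL}(\nu\|\pi)\le\epsilon^2/8$. Since $\pi$ is a product measure, the chain rule and Pinsker's inequality give $\sum_ib_i^2\le2\,\mathrm{KL}(\nu\|\pi)$. Trivially $\sum_ib_i^2\le2d$. Thus $\sum_ib_i^2\le2\kappa$.

Using $-\ln Z\le1-Z+(Z-1)^2/Z$ and $a\le1/6$, we obtain
$$\sum_i\mathrm{KL}(\mathbb P\|\mathbb P^i)\le|P_j|\cdot\frac75\cdot\frac{4a^2}{(1-a^2)^2}\cdot2\kappa\le12a^2\kappa|P_j|\le\frac d3 .$$
By Pinsker's inequality, the total variation distance $\delta_i$ between $\mathbb P$ and $\mathbb P^i$ is at most $1/2$ on average over $i$.

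For $v\in P_j$, the expected errors in $\theta_{vi}$ under $\mathbb P$ and $\mathbb P^i$ sum to at least $2a(1-\delta_i)$. Averaged over signs and coordinates, the error at $v$ is therefore at least $a/2=r_j/12$. Summing over $v$ and $j$ proves the claim. ∎

### A.2 Proposition 3.2

We first choose a neighborhood size for each node, and then route the neighborhoods. Write $\Psi=\Psi_g(\Phi)$ and $\lambda=4\Psi/\Phi$.

**Lemma A.1.** *There is a map $s:U\to\{1,\dots,n\}$ with $\sum_vg(s(v))\le\Psi$ such that*
$$|\{v\in P\cap U:s(v)>\mu(P)\}|\le\lambda\,\partial P\qquad\text{for all }P\subseteq V.\tag{4}$$

*Proof.* Let $e(\cdot,\cdot)$ count the edges between two sets. Start with $V_1=V$. While $\mu(V_j)\ge1$, choose $P_j\subseteq V_j$ with the least positive $\mu(P_j)$ subject to
$$\lambda\,e(P_j,V_j\setminus P_j)\le\mu(P_j).$$
Such a set exists because $V_j$ qualifies. Put $V_{j+1}=V_j\setminus P_j$ and $m_j=\max_{i\le j}\mu(P_i)$, and set $s(v)=m_j$ on $P_j\cap U$.

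Let $r_j=g(m_j)$ and $M=\sum_vg(s(v))=\sum_jr_j\mu(P_j)$. The $r_j$ are nonincreasing, and $r_j\le g(\mu(P_j))$. Charging each edge to the first set that it leaves gives
$$\sum_jr_j\,\partial P_j\le2\sum_jr_j\,e(P_j,V_{j+1})\le2M/\lambda .$$
Hence $M\le\Psi_g(2M/\lambda)$. If $2M/\lambda>\Phi$, this would give $M\le2M\Psi/(\lambda\Phi)=M/2$, which is impossible. So $2M/\lambda\le\Phi$, and $M\le\Psi$.

For (4), suppose that the left side is nonzero, and let $j$ be the first index with $m_j>\mu(P)$. Then $\mu(P_j)>\mu(P)$, and the left side equals $\mu(P')$ for $P'=P\cap V_j$. By the minimality of $P_j$, we have $\mu(P')<\lambda\,e(P',V_j\setminus P')\le\lambda\,\partial P$. ∎

**Lemma A.2.** *If $s:U\to\{1,\dots,k\}$ satisfies (4), there is a row-stochastic matrix $W$ on $U\times U$ with $W_{vu}\le1/s(v)$ that is routable with congestion $6\lambda(2+\ln k)$.*

*Proof.* Applying (4) to a connected component shows that the component of $v$ has at least $s(v)$ nodes of $U$. The load vectors of all admissible matrices, routed along simple paths, thus form a nonempty compact convex set. By the minimax theorem, it suffices to find, for any edge lengths $\ell_e\ge0$, one such routing of total length at most $6\lambda(2+\ln k)\sum_e\ell_e$.

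Let $v$ send $1/s(v)$ to each of its $s(v)$ nearest nodes of $U$ along shortest paths. Let $\rho_v$ be the distance to the farthest of them. The total length is at most $\sum_v\rho_v$, which we now bound.

Let $B(u,t)$ be the set of nodes of $U$ within distance $t$ of $u$. Order $U$ uniformly at random. Let $z_t(u)$ be the first element of $B(u,t)$, or a special symbol if this ball is empty. Partition $V$ by the value of $z_t$.

Suppose that $v\in U$ has $\rho_v>3t$, and let $P$ be its part. All of $P$ lies within distance $2t$ of $v$, so $\mu(P)<s(v)$. Also, every $u\in P$ has $|B(u,t)|\le|B(v,3t)|<k$. Call an edge $uu'$ *charged at $t$* if $z_t(u)\ne z_t(u')$ and one of $B(u,t)$, $B(u',t)$ has fewer than $k$ elements. Every edge leaving $P$ is charged. Summing (4) over such parts gives
$$|\{v:\rho_v>3t\}|\le2\lambda\,|\{e:e\text{ is charged at }t\}|.\tag{5}$$

Fix an edge $e$. List the nodes of $U$ by their distances $\delta_1\le\delta_2\le\cdots$ to the nearer endpoint, with $\delta_i=\infty$ for $i>n$. The edge is not charged when $t\ge\delta_k+\ell_e$. When $t<\delta_k$, it is charged only if the first element of the union of the two balls has an index $i<k$ and lies in exactly one ball. For a given $i$, this requires $\delta_i\le t<\delta_i+\ell_e$. The union then has at least $i$ elements, so the probability is at most $1/i$. Therefore
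$$\int_0^\infty\Pr[e\text{ is charged at }t]\,dt\le\ell_e\Big(1+\sum_{i<k}\frac1i\Big)\le\ell_e(2+\ln k).$$
Taking expectations in (5) and integrating gives $\sum_v\rho_v/3\le2\lambda(2+\ln k)\sum_e\ell_e$. ∎

*Proof of Proposition 3.2.* Take $s$ from Lemma A.1 and replace $s(v)$ by $\min\{s(v),k\}$. This preserves (4) and increases $\sum_vg(s(v))$ by at most $ng(k)$. Lemma A.2 gives a feasible solution with $p_{v,s(v)}=1$ and $\gamma\Phi=24(2+\ln k)\Psi$. ∎

### A.3 Theorem 3.3

*Proof.* In Algorithm 1, Markov's inequality gives $\sum_{s\ge s_v}p_{vs}\ge1/2$. Thus $W$ is row-stochastic, has $W_{vu}\le1/s_v$, and is routable with congestion $2\gamma$. For any pseudometric $\rho$ on $V$, we can apply the triangle inequality along the flow paths. Altogether,
$$\|W_v\|_2^2\le\frac1{s_v},\qquad g(s_v)\le2\bar g_v,\qquad\sum_{v,u}W_{vu}\,\rho(v,u)\le2\gamma\sum_{uv\in E}\rho(u,v).\tag{6}$$

Each reported coordinate has second moment at most $25d/\kappa$. For $\epsilon\le2.18$, this follows from $m^\star=1$ and $\coth(\epsilon/2)\le1+2/\epsilon$. For larger $\epsilon$, it follows from $m^\star\ge\kappa/4.36$ and $\coth^2(\epsilon/2m^\star)\le2$.

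The error at $v$ is consequently at most
$$5g_x(s_v)+\frac1d\sum_uW_{vu}\|\theta_u-\theta_v\|_1 .$$
This also holds when the row is set to zero, since the error is then at most $1=g_x(s_v)$. By (6), the risk is at most $10\,\mathrm{LP}_{g_x}(\Phi)$. Apply Proposition 3.2 with $k=n$, the bound $ng_x(n)\le\Psi_{g_x}(\Phi)$, and Proposition 3.1. ∎

### A.4 Theorem 3.4

*Proof.* Write $g=g_y$ and $\Psi=\Psi_g(\Phi)$. By (2), $ng(k)\le1$.

*Lower bound on $R_y$.* Take an optimal family in (1). Discard the sets with $\mu(P_j)>k$, which contribute at most $1$. Then discard those with $\partial P_j>\Phi/2$. Their $r_j$ sum to at most $2$, so they contribute at most $2k$.

Name the classes $0,\dots,c-1$. Activate each remaining set independently with probability $r_j/4$. Give all nodes of an active set one common label, chosen uniformly among the nonzero classes. All other nodes receive label $0$.

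Fix $j$. By Markov's inequality, with probability at least $1/2$ the other active sets have total boundary at most $\Phi/2$. Condition on any such outcome for the other sets. Every label $l$ for $P_j$ then gives an input of variation at most $\Phi$. Let $\mathbb P_l$ be the corresponding law of the transcript.

By (3), $d\mathbb P_0/d\mathbb P_l$ is a product of $\mu(P_j)$ factors $Z\in[e^{-\epsilon},e^\epsilon]$, each of mean $1$ under $\mathbb P_l$. Bounding $-\ln Z$ by its chord on this interval gives $\mathbb E[-\ln Z]\le\kappa_y$. Hence $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le\kappa_y\mu(P_j)$.

For $v\in P_j\cap U$, let $a=\mathbb P_0[\hat y_v\ne0]$, and let $b$ be the average of $\mathbb P_l[\hat y_v=l]$ over $l\ne0$. The conditional error at $v$ is $(1-r_j/4)a+(r_j/4)(1-b)$. If $b\le1/2$, this is at least $r_j/8$. If $b>1/2$, data processing for the event $\hat y_v=l$, with $l$ uniform, gives
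$$\kappa_y\mu(P_j)\ge\frac12\ln\frac{c-1}{a}-\ln2 .$$
Then $a\ge r_j/4$, and the error is again at least $r_j/8$. Summing over $v$ and $j$, we obtain
$$R_y(\epsilon,\Phi)\ge(\Psi-2k-1)/16.\tag{7}$$

*Risk of the vote.* Let $\epsilon'=32\epsilon$ and $b_v=\sum_uW_{vu}\mathbf 1[y_u\ne y_v]$. By (6), $\sum_vb_v\le2\gamma\Phi$. We use the Kearns–Saul inequality [23]: a Bernoulli variable $X$ of mean $p\ne1/2$ satisfies
$$\ln\mathbb Ee^{t(X-p)}\le\frac{(1-2p)\,t^2}{4\ln((1-p)/p)}\qquad\text{for all real }t.$$

Let $\tau=\tanh(\epsilon'/2)$ for randomized response, and $\tau=\tanh(\epsilon'/4)$ for unary encoding. Suppose that $b_v\le1/4$. The score of $y_v$ minus the score of a fixed wrong class has mean at least $\tau/2$. For either mechanism, this difference is sub-Gaussian with variance proxy $2\tau/(\epsilon's_v)$. It is therefore nonpositive with probability at most $e^{-\tau\epsilon's_v/16}\le e^{-2\kappa_ys_v}$.

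By a union bound, every node errs with probability at most $4b_v+g(s_v)$. By (6), the risk is at most $8\,\mathrm{LP}_g(\Phi)$. Proposition 3.2 and (7) complete the proof. ∎

### A.5 Theorem 4.1

We use the bound $\sum_{i\le\beta t}\binom ti\le2^{H(\beta)t}$ for $\beta\le1/2$, where $H$ is the binary entropy. Note that $H(1/20)<0.29$ and $H(1/50)<0.15$.

**Lemma A.3.** *If a linear scheme on any graph has risk $R$, then*
$$\sum_v\|W_v\|_2\le\sqrt3\,R,\qquad\|\theta-W\theta\|_1\le R\quad\text{for all }\theta\in[-1,1]^V\text{ with }\mathrm{tv}(\theta)\le\Phi.\tag{8}$$

*Proof.* Use inputs whose $d$ coordinates are equal. By Jensen's inequality, replacing $x'$ by $x$ does not increase the error. The deterministic input $x=\theta$ gives the second bound. Independent uniform signs have $\theta=0$, and give the first bound by Khintchine's inequality $\mathbb E|\sum_uw_ux_u|\ge\|w\|_2/\sqrt3$. ∎

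*Proof of Theorem 4.1(a).* Let $\lambda=R/\Phi$. We may assume $\lambda\le1$.

*Step 1: symmetrization.* The conditions (8) are convex in $W$ and invariant under automorphisms of $Q_D$. After averaging over automorphisms, we may assume that $W_{vu}=\omega(u\oplus v)$, where $\omega(z)$ depends only on the Hamming weight $|z|$. The first condition becomes $\|\omega\|_2\le\sqrt3\,n^{-0.4}$. For $z\in\{0,1\}^t$, define the marginal
$$\omega_t(z)=\sum_{z'\in\{0,1\}^{D-t}}\omega(z,z').$$

*Step 2: subcube signals.* Let $1\le t\le t_0:=\lfloor0.4D\rfloor$. Let $\theta$ equal $a=\Phi/(t2^{D-t})\le1$ where the first $t$ coordinates vanish, and $0$ elsewhere. Then $\mathrm{tv}(\theta)=\Phi$ and $(W\theta)_v=a\,\omega_t(v_1,\dots,v_t)$. With $\mathbf 1_0$ the indicator of the origin, (8) gives
$$\|\mathbf 1_0-\omega_t\|_1\le\lambda t,\qquad\text{and hence}\qquad\|\omega_t\|_1\le1+t.\tag{9}$$

*Step 3: little weight is near the origin at scale $t_0$.* Put
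$$F(t,\beta)=\sum_{z\in\{0,1\}^t,\ |z|\le\beta t}|\omega_t(z)|.$$
By Cauchy–Schwarz, $\|\omega_{t_0}\|_2\le2^{(D-t_0)/2}\|\omega\|_2\le3n^{-0.1}$. At most $2^{0.29t_0}\le n^{0.116}$ points have $|z|\le t_0/20$. Applying Cauchy–Schwarz again, for large $D$,
$$F(t_0,1/20)\le3n^{-0.042}\le1/4.\tag{10}$$

*Step 4: descent to a constant scale.* Let $t'<t\le t_0$ and $\eta>0$. By symmetry, $\omega_{t'}$ is the marginal of $\omega_t$ on any set $I$ of $t'$ coordinates. Choosing $I$ uniformly and using the triangle inequality gives
$$F(t',\beta-\eta)\le\sum_z|\omega_t(z)|\,\Pr\big[\,|z_I|\le(\beta-\eta)t'\,\big].$$
If $|z|>\beta t$, this probability is at most $e^{-2\eta^2t'}$, by Hoeffding's inequality for sampling without replacement. With (9), we get
$$F(t',\beta-\eta)\le F(t,\beta)+(1+t)e^{-2\eta^2t'}.\tag{11}$$

Fix an integer constant $T$ so large that
$$\sum_{i\ge0}(2^iT)^{-1/3}\le\frac1{20},\qquad\sum_{t\ge T}(2t+2)e^{-2t^{1/3}}\le\frac14 .$$
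Assume $t_0\ge2T$. Define $t_j=\lfloor t_{j-1}/2\rfloor$, and stop at the first index $J$ with $t_J<2T$. Then $t_{J-i}\ge2^iT$ for $0\le i\le J$.

Starting from (10), apply (11) with $(t,t',\eta)=(t_{j-1},t_j,t_j^{-1/3})$ for $j=1,\dots,J$. The parameter $\beta$ stays nonnegative, and the added terms total at most $1/4$. Thus $|\omega_{t_J}(0)|\le1/2$. Now (9) gives $1/2\le\lambda t_J\le2\lambda T$, so $R\ge\Phi/(4T)$. ∎

Part (b) follows from the next lemma, because $n^{0.59}=O(n^{0.6}/D)$.

**Lemma A.4.** *On $Q_D$, for all $d,\epsilon,\Phi$, one multi-bit message per node suffices for risk at most $C\big(\Phi/D+d\coth(\epsilon/2)\,n^{0.58}\big)$.*

*Proof.* Sample one dimension, so that the reported coordinates are bounded by $M=d\coth(\epsilon/2)$. We decode each coordinate separately, by a rule that does not depend on $\Phi$. Since the bound is affine in $\Phi$, it suffices to treat a scalar signal $\theta\in[-1,1]^V$ of variation $\Phi$.

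*Approximating sets.* Let $\mathcal A$ be the family of sets $\{p\ge0\}$, where $p$ is a polynomial of degree at most $D/50$ on the cube. These polynomials form a space of dimension at most $n^{0.15}$, and this dimension bounds the VC dimension of $\mathcal A$. By Sauer's lemma, $\ln|\mathcal A|=O(Dn^{0.15})$.

Let $\Pi$ be the orthogonal projection onto this space. For $P\subseteq V$, the normalized Fourier coefficients satisfy $\sum_S|S|\,\widehat{\mathbf 1_P}(S)^2=\partial P/(2n)$. Hence $\|\mathbf 1_P-\Pi\mathbf 1_P\|_2^2\le25\,\partial P/D$. The set $\{\Pi\mathbf 1_P\ge1/2\}\in\mathcal A$ therefore differs from $P$ in at most $100\,\partial P/D$ nodes.

*Approximating signals.* We have $\int\partial\{\theta>t\}\,dt=\Phi$. On the cube, $\partial P\ge\min\{|P|,n-|P|\}$. So $\theta$ is within $\ell_1$ distance $\Phi$ of its median. Rounding the median to a multiple $m\in[-1,1]$ of $1/n$ gives $\|\theta-m\|_1\le\Phi+1$.

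Consider $m$ and the points $m\pm n^{-1}(1+1/D)^j$, for $j=0,1,\dots$ until the offset exceeds $2$. List them as $b_0<\dots<b_q$, where $q=O(D^2)$. In each interval $(b_{i-1},b_i)$, choose $t$ to minimize the boundary of $P_i=\{\theta>t\}$. Then $\sum_i(b_i-b_{i-1})\,\partial P_i\le\Phi$. The function
$$b_0+\sum_i(b_i-b_{i-1})\mathbf 1_{P_i}\tag{12}$$
rounds each $\theta_v$ to an endpoint of its interval. It thus differs from $\theta_v$ by at most $1/n+|\theta_v-m|/D$.

Let $\mathcal F$ consist of all functions (12), with $m$ any multiple of $1/n$ in $[-1,1]$ and all $P_i\in\mathcal A$. Replacing our level sets by their approximations shows that
$$\min_{f\in\mathcal F}\|f-\theta\|_1\le2+101\,\Phi/D,\qquad\ln|\mathcal F|=O(D^3n^{0.15}).$$

*Decoding.* Define the seminorm $\|h\|_*=\max_{f,f'\in\mathcal F}|\langle h,\operatorname{sign}(f-f')\rangle|$. It is at most $\|h\|_1$, with equality when $h$ is a difference of two members of $\mathcal F$. Let $\hat\theta$ minimize $\|x'-f\|_*$ over $f\in\mathcal F$. For every $f\in\mathcal F$, we have $\|\hat\theta-f\|_1\le2\|x'-f\|_*$, and so
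$$\|\hat\theta-\theta\|_1\le3\|f-\theta\|_1+2\|x'-\theta\|_* .$$
The reports are independent and lie in $[-M,M]$. By Hoeffding's lemma,
$$\mathbb E\|x'-\theta\|_*\le M\sqrt{2n\ln(2|\mathcal F|^2)}=O(Mn^{0.58}).\qquad∎$$

### A.6 Theorem 4.3

We write binary labels as $\pm1$.

**Lemma A.5.** *Consider a binary vote with budget $\epsilon\le1$. If $\sum_uW_{vu}y_u\le\|W_v\|_2/(10\epsilon)$, then $v$ is assigned $-1$ with probability at least $1/20$.*

*Proof.* A zero row gives a tie, so assume $W_v\ne0$. The vote is the sign of $S=\sum_uW_{vu}\zeta_u$. Here the $\zeta_u$ are independent signs with means $\tau y_u$, and $\tau=\tanh(\epsilon/2)\le\epsilon/2$.

Let $X=S-\mathbb ES$ and $\sigma^2=\mathbb EX^2\ge\frac34\|W_v\|_2^2$. Then $\mathbb ES\le\|W_v\|_2/20\le0.058\sigma$. Each $\zeta_u$ has kurtosis $(1+3\tau^2)/(1-\tau^2)\le3$, so $\mathbb EX^4\le3\sigma^4$. By Hölder's inequality, the negative part of $X$ has mean $\mathbb E|X|/2\ge0.288\sigma$. By Cauchy–Schwarz, this mean is at most $0.058\sigma+\sigma\sqrt{\Pr[X<-0.058\sigma]}$. Thus $\Pr[S<0]\ge0.23^2>1/20$. ∎

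*Proof of Theorem 4.3.* We have $\epsilon^{-4}\le n\le2\epsilon^{-4}$, so $k=\Theta(D\sqrt n)$. Apply Lemma A.4 with $d=1$ and $x=y$, and take signs. This gives $R_y(\epsilon,\Phi)=O(n/D+n^{0.83})=O(n/D)$.

Now let a nonnegative vote with budget $32\epsilon$ have risk $R$. Put $w_v=\sum_uW_{vu}$, and call $v$ *spread* if $\|W_v\|_2<320\epsilon\,w_v$. By Lemma A.5 applied to $y\equiv1$, at least $n-20R$ nodes are spread. At a spread node, the total weight on nodes within distance $D/20$ is at most $n^{0.145}\cdot320\epsilon\,w_v$. For small $\epsilon$, this is at most $w_v/4$.

Sample $60$ coordinates independently and uniformly. Give each pattern on these coordinates an independent label, equal to $+1$ with probability $1/16$. Label every node by its pattern. The variation is always at most $30n$.

Let $v$ be spread, and condition on $y_v=1$. A node at distance more than $D/20$ from $v$ has label $+1$ with probability at most $0.95^{60}+1/16\le1/8$. By Markov's inequality, with probability at least $1/2$ the distant nodes labeled $+1$ carry weight at most $w_v/4$. In that case $\sum_uW_{vu}y_u\le0$, and Lemma A.5 applies. Therefore
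$$R\ge(n-20R)\cdot\frac1{16}\cdot\frac12\cdot\frac1{20},$$
which gives $R\ge n/660$. ∎

### A.7 Theorem 4.4

Let $y=+1$ on the first spider and $y=-1$ elsewhere. The *level* of a node is its distance from its hub. Call a node of the first spider *central* if its level lies in $[L/4,3L/4]$. There are at least $L\lfloor L/2\rfloor\ge n/10$ central nodes.

**Lemma A.6.** *There is an absolute constant $B\ge1$ such that every hop mixture satisfies $\sum_uW_{vu}y_u\le B\sqrt L\,\|W_v\|_2$ at every central node $v$.*

*Proof.* Let $N$ be the leg of $v$. Let $X_t$ be the walk from $v$ with transition matrix $\Delta^{-1}A$. Up to a positive factor depending only on $v$, we have $(\hat A^t)_{vu}=h(u)\Pr[X_t=u]$. Here $h=1$ for the mean aggregator and $h=\deg^{-1/2}$ for GCN. In both cases $h\le1$, and $h\ge1/2$ away from the hubs. We show that for every $t$,
$$\mathbb E[h(X_t)\,y_{X_t}]\le B\,\mathbb E[h(X_t)\mathbf 1\{X_t\in N\}].\tag{13}$$
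Taking nonnegative combinations and applying Cauchy–Schwarz on the $L$ nodes of $N$ then proves the lemma.

*Case $t<70L^2$.* Kill the walk when it reaches level $0$ or $L$. The function $\sin(\pi j/L)$ of the level $j$ is an eigenfunction of the killed walk, with eigenvalue at least $\cos(\pi/L)$. Hence
$$\Pr[X_t\in N]\ge\cos(\pi/L)^{70L^2}/\sqrt2 ,$$
which is bounded below by a positive absolute constant. The left side of (13) is at most $1$, so (13) holds for a suitable $B$.

*Case $t\ge70L^2$.* Call a step between distinct hubs a *switch*. The expected time to move from level $j$ to level $j-1$ is the sum of the degrees at levels $j,\dots,L$ of that leg, which is at most $3L-1$. So the walk reaches its hub in expected time at most $3L^2$. From the hub, it takes on average at most $(L+1)/3$ non-switching steps before the first switch. Each of them, together with the return to the hub, takes expected time at most $3L$. The first switch thus occurs in expected time at most $5L^2$. By Markov's inequality, the probability $p$ of no switch by time $t$ is at most $1/14$.

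Condition on the sequence of levels and on the times of the switches. After $i\ge1$ switches, the walk is in the first spider with probability $\frac14+\frac34(-\frac13)^i\le\frac13$. The conditional mean of $y_{X_t}$ is then at most $-1/3$. Moreover, a step from any node lands on a hub with probability at most $1/2$. Therefore
$$\mathbb E[h(X_t)\,y_{X_t}]\le p-\frac13\cdot\frac12\Big(\frac12-p\Big)\le0.\qquad∎$$

*Proof of Theorem 4.4.* For (a), apply Lemma A.3 with $\theta=y$, whose variation as a feature signal is $6$. By Lemma A.6, the risk $R$ satisfies
$$R\ge\sum_{v\text{ central}}\big(1-B\sqrt L\,\|W_v\|_2\big)\ge\frac n{10}-B\sqrt{3L}\,R .$$
Thus $R=\Omega(n/\sqrt L)=\Omega(n^{3/4})$.

For (b), take $c_0=1/(10B)$. By Lemmas A.5 and A.6, every central node is mislabeled with probability at least $1/20$. The risk is at least $n/200$.

It remains to bound the risk of the uniform weights within each spider. Their rows have squared norm $1/(L^2+1)$. They are routable with congestion $2L$, because each edge of a spider separates at most $L$ nodes from the rest of it. The estimate in Section A.3 gives feature risk at most
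$$5n\sqrt{\frac{d}{\kappa(L^2+1)}}+12L=O\big(\sqrt{dn/\kappa}\big).$$
The estimate in Section A.4, at budget $\epsilon$, gives label risk at most $ne^{-\Omega(\epsilon^2L^2)}+24L=O(\sqrt n)$. ∎
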